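# Randomization Inference with Autoregressive Instruments: Removing the Supremum, and What It Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization tests for short panels with an autoregressive instrument handle the unknown persistence by maximizing a p-value over it, which makes them conservative. I ask whether a useful test can reject with probability exactly $\alpha$ at every persistence, and at what cost in power. Swapping two innovations reverses the sign of a determinant of instrument paths, whatever the persistence. This gives an exactly uniform p-value under arbitrary unit effects and unit-specific innovation laws. With three or more periods, a single exact test built from such reversals attains the semiparametric power envelope under a relevance condition and a non-Gaussianity condition. A second test, exact for bounded instruments and exact up to a superpolynomially small error under exponential tails, attains the envelope at every regular design except a random walk with spherical increments. The exception is real. There, a valid test that uses the trend in the increments must under-reject by at least order $N^{-1/4}$ at nearby null laws. In a Gaussian benchmark, the best efficiency of a score test that avoids this is exactly $2(T^2-4)/\{5(T^2-1)\}$.

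## 1 Introduction

Instruments used to study dynamic causal effects are often persistent, and only their innovations are as good as randomly assigned. Picchetti (2026) tests sharp null hypotheses in this setting by recovering the innovations at each candidate persistence $\rho$, permuting them, and reporting the largest p-value.

The supremum is the source of both validity and conservativeness. In that paper's simulations, the plain supremum never rejects a true null in four of seven designs. Maximizing over a confidence set does much better, but its rejection probability is still only bounded by $\alpha$.

In this paper, I study whether the supremum is needed at all. I consider the design in which the instrument has unknown unit effects and innovations are exchangeable only within units. Here the permutations to be applied depend on $\rho$. Nor can $\rho$ be projected out like the coefficient of a fixed regressor, because the lagged instrument moves when the innovations are permuted.

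The starting point is that swapping two innovations acts on the instrument path as a reflection. The reflection depends on $\rho$, but its determinant is always $-1$. For any two units $i$ and $l$,
$$\Delta Z_{i,1}\,\Delta Z_{l,2}-\Delta Z_{l,1}\,\Delta Z_{i,2}$$
is therefore symmetric about zero for every $\rho$.

Theorem 1 turns this into an exact sign-flip test. Theorem 2 shows that statistics of this kind typically carry all the first-order information in the model. Theorem 3 covers the remaining designs, at a negligible cost in exactness, except for spherical random walks. Theorem 4 shows that this exception cannot be removed. The unit root is thus harmless for validity, as Picchetti shows, but it can put exactness and efficiency in conflict.

**Related work.** Maximized p-values are developed by Berger and Boos (1994), Dufour and Kiviet (1998) and Dufour (2006). Lei and Bickel (2021) and Halkiewicz (2026) eliminate nuisance coefficients exactly when regressors are fixed. Signs of determinants appear in affine-invariant location tests (Oja and Nyblom, 1989), and Hallin and Werker (2003) connect invariance with semiparametric efficiency. Algebraic constructions of similar and unbiased tests in parametric models are given by Linnik (1968) and McCormack (2025). I know of no earlier similar and efficient test for a dynamic panel with unit effects and unrestricted innovation laws.

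Two devices have direct precedents. The martingale in Algorithm 1 tracks a Gaussian rejection probability, as in Martinez-Taboada and Ramdas (2026). Determinants over independent observations are used by Bonhomme, Jochmans, Newey and Weidner (2026) to construct orthogonal moments.

The singular information of the Gaussian panel at the unit root is known (Kruiniger, 2013; Ahn and Thomas, 2023). Bei and Navjeevan (2026) show that asymptotically similar tests have flat power under first-order degeneracy. Theorem 4 is of a similar kind, but its constraint appears only at order $N^{-1/4}$.

Section 2 gives the framework, Section 3 the sign-flip test and Section 4 the efficiency results. Section 5 works out the benchmark and Section 6 concludes. Proofs are in the Appendix.

## 2 Framework

### 2.1 Potential outcomes

For each unit $i\in[N]$ we observe an instrument path $Z_i=Z_{i,0:T}$, treatments $X_{i,1:T}$ and outcomes $Y_{i,1:T}$, with $T\ge2$ fixed.

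**Assumption 1 (No spillovers and exclusion).** The treatment path of unit $i$ is an arbitrary unit-specific function of $Z_i$, and $Y_{i,t}=Y_{i,t}(\mathbf 0)+\sum_{p=0}^{t-1}\beta_pX_{i,t-p}$.

The sharp null is $\beta=b$. Under it, the adjusted outcomes $W_{i,t}=Y_{i,t}-\sum_pb_pX_{i,t-p}$ equal $Y_{i,t}(\mathbf 0)$. Write $C_i=(Z_{i,0},W_{i,1:T})$ and $O_i=(C_i,Z_{i,1:T})$.

### 2.2 Assignment mechanism

**Assumption 2 (AR(1) assignment with unit effects).** For some $\rho_0$ in a known interval $\mathcal R$, possibly the real line,
$$Z_{i,t}=a_i+\rho_0Z_{i,t-1}+\varepsilon_{i,t}.$$
Given potential quantities, initial conditions and unit effects, the law of $\varepsilon$ is invariant under separate permutations of each unit's dates.

This is the design of Proposition 4(iii) in Picchetti (2026). For a candidate persistence $r$, let
$$e_{i,t}(r)=(Z_{i,t}-Z_{i,0})-r(Z_{i,t-1}-Z_{i,0}).$$
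Given $Z_{i,0}$, the vector $e_i(r)$ determines the path. The vector $e_i=e_i(\rho_0)$ differs from $\varepsilon_i$ by a unit constant, so it has the same invariance. The *orbit* of a panel consists of the panels obtained by permuting each $e_i$, with potential quantities and initial conditions fixed.

**Definition 1.** A *null law* satisfies Assumptions 1–2 with $\beta=b$. A test $\phi\in[0,1]$ has *slack* $\alpha-\mathbb E\phi$ at a null law. It is *valid* if its slack is never negative, and *similar* if its slack is always zero.

## 3 Randomization Inference without a Supremum

Partition the units into blocks $\mathcal B_1,\dots,\mathcal B_K$. In each block choose a gap $j\ge1$, and for each of its units a date $1\le s_i\le T-j$. These choices may depend on $C_{1:N}$. Choose weights $h_i,w_i$, which may also depend on the histories $Z_{l,0:s_l-1}$, $l\in[N]$. Define
$$u_i=Z_{i,s_i+j-1}-Z_{i,s_i-1},\qquad v_i=Z_{i,s_i+j}-Z_{i,s_i},\qquad D_k=\det\sum_{i\in\mathcal B_k}\begin{pmatrix}h_iu_i&h_iv_i\\ w_iu_i&w_iv_i\end{pmatrix}.$$

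**Theorem 1 (An exactly uniform p-value).** *Under every null law, $(\sigma_1D_1,\dots,\sigma_KD_K)$ has the same law for all $\sigma\in\{\pm1\}^K$. Hence, for any statistic $S$ and an independent uniform variable $U$,*
$$p=2^{-K}\sum_\sigma\big[\mathbf 1\{S(\sigma D)>S(D)\}+U\,\mathbf 1\{S(\sigma D)=S(D)\}\big]$$
*is uniform on $[0,1]$.*

The statistic has a familiar reading. Let $\hat\rho_k=\sum h_iv_i/\sum h_iu_i$, which for $j=1$ and $h_i=Z_{i,s_i-1}$ is the estimator of Anderson and Hsiao (1981). Then
$$D_k=\Big(\sum h_iu_i\Big)\sum w_i(v_i-\hat\rho_ku_i).$$
With $w_i$ a contrast of adjusted outcomes, the second factor is the plug-in reduced-form statistic. Multiplying it by the first stage of $\hat\rho_k$ makes it exactly symmetric, however poor $\hat\rho_k$ is.

**Proposition 1 (Block persistence and period effects).** *Theorem 1 remains true if $\rho_0$ differs across blocks. It also remains true with arbitrary fixed period effects in the mechanism, provided $h$ and $w$ each sum to zero over the units of a block that share a date.*

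## 4 The Price of Exactness

### 4.1 The power envelope

Consider alternatives $\beta=b+\theta\dot b$ in a given direction $\dot b$. Then $W=Y(\mathbf 0)+\theta\,\Xi$, where $\Xi_t=\sum_p\dot b_pX_{t-p}$. Let $P$ be the law of $O$ at $\theta=0$. Inner products and norms are those of $L^2(P)$.

**Assumption 3 (Regular design).**

- (a) Units are i.i.d., with a law of $(Y(\mathbf 0),Z,X)$ that does not depend on $\theta$. Assumptions 1–2 hold with $\rho_0$ interior to $\mathcal R$.
- (b) $\mathbb E\exp(c|Z|)<\infty$ for some $c>0$, and $\mathbb E|\Xi|^4<\infty$.
- (c) Under $P$, $e$ has a density $p(\cdot\mid C)$ with continuously differentiable square root, and $\mathbb E[|e|^2|\nabla\log p|^2]<\infty$.
- (d) The law of $(O,X)$ is differentiable in quadratic mean (DQM) at $\theta=0$. The score of $O$ is $g$.

Assumption 3 is used only to evaluate power. Validity and similarity always refer to all null laws.

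Let $\mathrm{Sym}$ average a function over permutations of $e$. For a $T\times T$ matrix $B$, let
$$\ell_B=-\operatorname{tr}B-\nabla\log p\cdot Be.$$
Let $J_{ts}=\rho_0^{t-1-s}$ for $s<t$, and $J_{ts}=0$ otherwise. Then $(Je)_t=Z_{t-1}-Z_0$ and $e(\rho_0+\delta)=(I-\delta J)e$, so $\ell_J$ is the score for the persistence. Let $g^*$, assumed nonzero throughout, be the projection of $g$ on
$$\mathcal H=\{\psi\in L^2(P):\ \mathrm{Sym}\,\psi=0,\ \langle\psi,\ell_J\rangle=0\}.$$

**Definition 2.** Let $z=\Phi^{-1}(1-\alpha)$. A sequence $\phi_N$ is a *score test with direction $\psi$* if $\mathbb E\psi=0$ and, in probability at $\theta=0$,
$$\phi_N-\mathbf 1\Big\{N^{-1/2}\sum_i\psi(O_i)>z\|\psi\|\Big\}\to0.$$

By Le Cam's third lemma, its power at $\theta=\kappa/\sqrt N$ tends to $\Phi(\kappa\langle\psi,g\rangle/\|\psi\|-z)$.

**Proposition 2 (Envelope).** *At a regular design and for $\kappa>0$, valid tests have limiting power at most $\Phi(\kappa\|g^*\|-z)$. They attain it if and only if they are score tests with direction $g^*$.*

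I call such tests *efficient*. The sign-flip test need not be efficient, but it loses nothing relative to the plug-in test that it replaces.

**Proposition 3 (Power of the sign-flip test).** *At a regular design, use a common gap and let $s_i,h_i,w_i$ be fixed bounded functions of $C_i$. Use $S=\sum_kD_k$, with $K\to\infty$ fixed blocks of size $N/K\to\infty$. If $\psi=(\mathbb E[hu]\,w-\mathbb E[wu]\,h)(v-\rho_0u)$ is nonzero, the test of Theorem 1 is a score test with direction $\psi$.*

### 4.2 Efficient exact tests

**Definition 3.** A function $f(O_1,\dots,O_n)$ is an *exact kernel* if, for every real $r$, its average over separate permutations of $e_1(r),\dots,e_n(r)$ is identically zero. It must also be continuously differentiable in the $W$'s, with $|f|+|\nabla_Wf|\le L(1+\max|Z_{i,t}|)^L$ for a constant $L$. Its projection is $\Pi f(o)=\sum_l\mathbb E[f\mid O_l=o]$.

Take a list $f_1,f_2,\dots$ of exact kernels that is closed under rational linear combinations, adding idle arguments where needed. Take $\Gamma_N'\in[(\log N)^2,\infty]$ such that each $|f_j|$ is at most $N^{o(1)}$ on the *box* $\{\max|Z_{i,t}|\le\Gamma'_N\}$. With $\gamma=1/\log N$, let
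$$\Psi(t,x)=\gamma\alpha+(1-\gamma)\,\Phi\Big(\frac{x-z\sqrt{1+\gamma}}{\sqrt{1+\gamma-t}}\Big).$$

**Algorithm 1 (From kernels to a test).**

1. Set aside $\lfloor\sqrt N\rfloor$ pilot units. Split the rest into $K$ blocks of size $\nu=\lfloor N^{1/5}\rfloor$, discarding the remainder.
2. Call $f_j$ a candidate if $j$, $n$ and $L$ are at most $\log\log N$, and $\sqrt{\nu/K}\,|f_j|\le N^{-1/4}$ on the box.
3. Estimate $\mu_j=\mathbb E\sum_l\nabla_{W_l}f_j\cdot\Xi_l$ and $\sigma_j^2=\|\Pi f_j\|^2$ by unbiased averages over disjoint groups of $2n-1$ pilot units.
4. Among candidates with $\hat\sigma_j^2\ge1$, choose $f$ to maximize $\hat\mu_j/\hat\sigma_j$. If there is none, take $f=0$ and $\hat\sigma=1$.
5. Let $\eta_k$ be $\sqrt{\nu/K}/\hat\sigma$ times the U-statistic of $f$ in block $k$, and let $x_k=\eta_1+\dots+\eta_k$. Set $V_0=\alpha$ and
$$V_k=V_{k-1}+\eta_k\min\Big\{\partial_x\Psi\big(\tfrac{k-1}K,x_{k-1}\big),\ N^{1/4}V_{k-1},\ N^{1/4}(1-V_{k-1})\Big\}.$$
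6. Reject with probability $V_K$ if the panel lies in the box. Otherwise do not reject.

**Proposition 4.** *This test averages to $\alpha$ on every orbit contained in the box. At a regular design, the closure $\mathcal H_0$ of $\{\Pi f_j\}$ is a subspace of $\mathcal H$. If the projection $g^0$ of $g$ on $\mathcal H_0$ is nonzero, the test is a score test with direction $g^0$.*

The question is therefore whether exact kernels span $\mathcal H$. By a *polynomial* I mean a polynomial in the $Z_{i,t}-Z_{i,0}$ whose coefficients are trigonometric polynomials in the $C_i$ with rational frequencies.

Fix a pair of dates for each of $n$ units. Call a polynomial $F$ *reversing* if, for every $r$, it changes sign when those coordinates of $e_i(r)$ are swapped in all $n$ units at once. Then $\tanh F$ is a bounded exact kernel. For each $n$ and each choice of dates, the reversing polynomials have a countable basis. Let $\phi_N^{\rm rev}$ be Algorithm 1 with $\Gamma'_N=\infty$ and the list generated by $\tanh F$, where $F$ ranges over the rational spans of these bases.

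Call a design *relevant* if $\mathbb E[Z_1-Z_0\mid C]$ is not almost surely zero. This is the Anderson–Hsiao first-stage condition. Call it *rigid* if $\ell_B=0$ only for $B=0$, that is, if no one-parameter group of linear maps of $e$ preserves $P$. Innovations that are i.i.d., non-Gaussian and independent of $(a_i,Z_{i,0})$ give a rigid design, as shown in the Appendix.

**Theorem 2 (Similarity at no cost).** *The test $\phi_N^{\rm rev}$ is similar for every $N$, even if $\mathcal R=\mathbb R$. At a relevant regular design:*

*(i) it is efficient if $T\ge3$, $\rho_0\ne-1$ and the design is rigid;*

*(ii) without these conditions, $\mathcal H_0$ has codimension at most $T^2$ in $\mathcal H$, and the test is efficient if $Y(\mathbf 0)$ is independent of $Z$.*

The test uses no knowledge of the design, and its similarity needs no moment or support condition. Rigidity excludes Gaussian innovations. The next result covers them and also drops relevance.

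**Definition 4.** A design is a *spherical random walk* if $\rho_0=1$ and, given $C$, the vector of increments $e$ has a rotation-invariant law.

**Theorem 3 (All designs but spherical random walks).** *Let $T\ge3$ and $\mathcal R=[-\bar\rho,\bar\rho]$. Fix any $\Gamma<\infty$ and put $\Gamma_N=\max\{\Gamma,(\log N)^2\}$. There is a test $\phi_N^{\rm pol}$ such that, under every null law,*
$$0\le\alpha-\mathbb E\phi_N^{\rm pol}\le\mathbb P\big(\max_{i,t}|Z_{i,t}|>\Gamma_N\big).$$
*It is efficient at every regular design that is not a spherical random walk.*

For an instrument with known range, such as a cloud share, the slack is zero. Under uniformly exponential tails, it is smaller than every power of $1/N$.

### 4.3 The unit root

Let $\zeta=\sum_t\big(t-\frac{T+1}2\big)(Z_t-Z_{t-1})$ be the trend in the increments.

**Theorem 4 (The exception is necessary).** *Let a regular design be a spherical random walk. Let $\phi_N$ be a valid score test with direction $\psi$, where $\mathbb E[\psi\zeta\mid C]$ is not almost surely zero. Then there are i.i.d. null laws $Q_N$, with persistence within $N^{-1/4}$ of one, such that*
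$$\liminf_N\ N^{1/4}\big(\alpha-\mathbb E_{Q_N}\phi_N\big)>0.$$
*Under $Q_N$ the instrument has uniformly exponential tails, and it is uniformly bounded if it is bounded under $P$. If $\mathbb E[g\zeta\mid C]$ is not almost surely zero, the conclusion applies to every valid efficient test.*

The mechanism is an interaction of two small departures. Moving the persistence by $\delta$ can be disguised, to first order, as a rotation of the increments, so $\delta$ of order $N^{-1/4}$ cannot be detected reliably. Neither can a drift $\mu$ of order $N^{-1/2}$. Together they produce a trend of size $\mu\delta$, which moves the rejection probability by order $\sqrt N\mu\delta=N^{-1/4}$.

## 5 A Gaussian Benchmark

Let $Z$ be a standard Gaussian random walk from zero and $X=Z$. Let $Y(\mathbf 0)\sim N(0,I_T)$ be independent of $Z$, and let $\dot b=(1,0,\dots,0)$. Take $T\ge3$ and $\mathcal R=[-\bar\rho,\bar\rho]$ with $\bar\rho>1$. The efficiency of a score test is $\langle\psi,g\rangle^2/(\|\psi\|^2\|g^*\|^2)$.

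**Proposition 5 (The exact price).** *(i) A Berger–Boos randomization test is valid and efficient. (ii) Consider valid score tests whose slack is $o(N^{-1/4})$ along all null laws with uniformly exponential instrument tails. Their largest efficiency is*
$$\frac{2(T^2-4)}{5(T^2-1)},$$
*and $\phi_N^{\rm pol}$ attains it.*

Validity alone costs nothing here. Exactness requires four times as many units when $T=3$, and more than two and a half times as many for every $T$.

## 6 Conclusion

In this paper, I show that the persistence of an instrument can be eliminated exactly from a randomization test, even with unknown unit effects. Away from spherical random walks, exact or nearly exact size costs no local power. At the Gaussian random walk, a conservative test can be strictly better than every exact one.

The sign-flip test is simple to compute. Algorithm 1 is an existence device, and I make no claim about its power in small samples. I have not settled whether the slack in Theorem 3 can be removed for unbounded instruments at designs outside Theorem 2, or whether the rate in Theorem 4 can be attained.

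## Appendix

### Four standard facts

**(F1)** A family with continuously differentiable root density and continuous Fisher information is DQM (van der Vaart, 1998, Lemma 7.6). By Assumption 3(c), the law of $(C,(I+\delta B)e)$ is thus DQM with score $\ell_B$. Near $G=I$, the law of $(C,Ge)$ is Hellinger-Lipschitz in $G$, with a constant controlled by the moment in 3(c). Symmetry of $p$ gives $\ell_B\circ\tau=\ell_{\tau^{-1}B\tau}$ for permutation matrices $\tau$.

**(F2)** If a family is DQM with score $\ell$ and $\mathbb E_\delta f^2$ is locally bounded, then $\partial_\delta\mathbb E_\delta f|_{\delta=0}=\langle\Pi f,\ell\rangle$. To see this, factor the difference of densities as a difference of square roots times their sum. In particular, $\langle\psi,\ell_B\rangle=\mathbb E[\nabla\psi\cdot Be]$ for polynomials $\psi$.

**(F3)** Polynomials are dense in $L^2(P)$. Suppose $\psi$ is orthogonal to them and $\omega$ is rational. By 3(b), $x\mapsto\mathbb E[\psi\exp(\mathrm i\omega'C+\mathrm ix'e)]$ is analytic in a strip around $\mathbb R^T$, and all its derivatives vanish at zero. Continuity in $\omega$ and Fourier uniqueness give $\psi=0$.

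**(F4)** Let $f$ be a centered function of $n$ units. The Hoeffding decomposition gives $\|\Pi f\|\le\sqrt n\|f\|$. The U-statistic of $f$ on $\nu$ units equals $\nu^{-1}\sum_i\Pi f(O_i)$ plus a centered orthogonal remainder of norm at most $(n/\nu)\|f\|$.

### Proof of Theorem 1 and Proposition 1

Let $d_i=v_i-\rho_0u_i=\varepsilon_{i,s_i+j}-\varepsilon_{i,s_i}$. Replacing $v_i$ by $d_i$ is a column operation and does not change $D_k$.

Swap these two innovations in every unit of block $k$. This preserves the conditional law, the weights and the other blocks. It maps
$$(u_i,d_i)\mapsto(u_i+\rho_0^{j-1}d_i,\,-d_i).\tag{1}$$
The map is common to the block and has determinant $-1$, so $D_k$ changes sign. Given $|D_1|,\dots,|D_K|$, the vector $D$ is therefore uniform over its sign changes, and $p$ is the randomized probability integral transform of $S(D)$.

Only the persistence of block $k$ was used. Period effects add to $(u_i,v_i)$ a vector depending only on the block and date, which the centered weights annihilate. $\square$

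### Proof of Proposition 2

Since $\mathrm{Sym}$ is an orthogonal projection, $g-g^*=g_0+a\ell_J$ with $g_0$ symmetric and centered. Define a null law $Q_\theta$ as follows. Draw $C$ and the innovations from the law proportional to $(1+\theta g_0/2)^2P$. Build the path with persistence $\rho_0+a\theta$. Draw $X$ from its conditional law given $O$ under the alternative $\theta$, which the unrestricted first stage permits.

The change of persistence acts on root densities by a strongly continuous unitary family, differentiable at $\sqrt p$ by (F1). Hence the law of $O$ under $Q_\theta$ is DQM with score $g-g^*$.

At $\theta=\kappa/\sqrt N$, the log likelihood ratio of the alternative to $Q_\theta$ is therefore
$$\Lambda_N=\kappa N^{-1/2}\sum_ig^*(O_i)-\tfrac12\kappa^2\|g^*\|^2+o_p(1).$$
Let $\phi_N^*=\mathbf 1\{\Lambda_N>c\}$, with $c=\kappa\|g^*\|z-\frac12\kappa^2\|g^*\|^2$. Its size under $Q_\theta$ tends to $\alpha$ and its power to the stated bound. For valid $\phi_N$,
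$$0\le\mathbb E_{Q_\theta}\big[(\phi_N^*-\phi_N)(e^{\Lambda_N}-e^c)\big]\le\mathrm{power}(\phi_N^*)-\mathrm{power}(\phi_N)+o(1).$$
The integrand is nonnegative and $\Lambda_N$ has a continuous limit law. Attaining the bound thus forces $\phi_N-\phi_N^*\to0$ in probability, also at $\theta=0$ by contiguity. The converse is Le Cam's third lemma. $\square$

### Proof of Proposition 3

We have $D_k=\sum_{i\ne l}h_iw_l(u_id_l-u_ld_i)$, and this kernel has projection $\psi$. With $\nu=N/K$, (F4) gives $\nu^{-3/2}D_k=\nu^{-1/2}\sum_{i\in\mathcal B_k}\psi(O_i)+o_{L^2}(1)$. The remainders are independent and centered.

The variables $\nu^{-3}D_k^2$ are uniformly integrable. Their average thus tends to $\|\psi\|^2$ and their maximum is $o_p(K)$. By Lindeberg's theorem, the sign-flip critical value of $K^{-1/2}\nu^{-3/2}\sum_kD_k$ tends to $z\|\psi\|$. $\square$

### Proof of Proposition 4

*Step 1 (size).* On the box $|\eta_k|\le N^{-1/4}$, so $V_k\in[0,1]$. A uniform draw from an orbit permutes different units independently. Given the pilot and earlier blocks, $\eta_k$ then has mean zero. Hence $V_k$ is a martingale with mean $\alpha$.

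*Step 2 (projections).* Exactness at $\rho_0$ gives $\mathrm{Sym}\,\Pi f_j=0$. Exactness at nearby persistences and (F2) give $\langle\Pi f_j,\ell_J\rangle=0$. Differentiating $\mathbb E_\theta f_j$ directly and by (F2) gives $\mu_j=\langle\Pi f_j,g\rangle$.

*Step 3 (pilot).* Work at $\theta=0$. By 3(b), every fixed moment of a candidate or its gradient is $N^{o(1)}$, uniformly over candidates. By Chebyshev's inequality, all pilot errors are $O_p(N^{-1/5})$.

Thus $\psi_N=\Pi f/\hat\sigma\in\mathcal H_0$ has $\|\psi_N\|^2=1+O_p(N^{-1/5})$. Each fixed $f_j$ with $\sigma_j>1$ is eligible with probability tending to one, and the supremum of $\mu_j/\sigma_j$ over these is $\|g^0\|$. Hence $\langle\psi_N,g^0\rangle\ge\|g^0\|-o_p(1)$, and $\psi_N\to g^0/\|g^0\|$ in norm, in probability.

Condition on the pilot. The $\eta_k$ are i.i.d. and centered, and (F4) gives
$$x_K=N^{-1/2}\sum_ig^0(O_i)/\|g^0\|+o_p(1),\qquad K\,\mathbb E\eta_1^2=1+O_p(N^{-1/5+o(1)}).$$
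Minkowski's inequality gives $K\,\mathbb E|\eta_1|^3\le N^{-1/10+o(1)}$ and $K\,\mathbb E\eta_1^4\le N^{-2/5+o(1)}$.

*Step 4 (tracking).* We have $\Psi(0,0)=\alpha$ and $\partial_t\Psi+\frac12\partial_x^2\Psi=0$. For $t\le1$, each derivative of $\Psi$ is bounded by a constant times a power of $\log N$. By Taylor's theorem, the $k$th increment of $\Psi(k/K,x_k)$ is
$$\partial_x\Psi\,\eta_k+\tfrac12\partial_x^2\Psi\,(\eta_k^2-1/K)+N^{o(1)}O\big(|\eta_k|^3+|\eta_k|/K+K^{-2}\big).$$
Apply Doob's inequality to $\sum_k\partial_x^2\Psi\,(\eta_k^2-\mathbb E\eta_1^2)$, and Step 3 to the other errors. The recursion that always uses $\partial_x\Psi$ then stays within $O_p(N^{-1/11})$ of $\Psi(k/K,x_k)$, uniformly in $k$.

Since $\gamma\alpha\le\Psi\le1-\gamma(1-\alpha)$, with probability tending to one the other two terms of the minimum never bind. By 3(b), the panel lies in the box with probability tending to one. Finally, $\Psi(1,x_K)-\mathbf 1\{x_K>z\}\to_p0$. $\square$

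### Proof of Theorem 2

Similarity follows from Proposition 4, since the box is the whole space. It remains to identify $\mathcal H_0$.

*Step 1 (coordinates).* Fix the gap $j=1$ or, under the conditions of (i), $j=2$. For a date $s\le T-j$, let $\tau$ swap $s$ and $s+j$. Put
$$d=e_{s+j}-e_s,\qquad m=\tfrac12(u+u\circ\tau)=u+\tfrac12\rho_0^{j-1}d,\qquad q=(m,d).$$
Up to terms in $e_{1:s-1}$, $m$ equals $(e_s+e_{s+1})/2$ if $j=1$, and $e_{s+1}+\rho_0(e_s+e_{s+2})/2$ if $j=2$. Complete $(e_{1:s-1},m,d)$ to a basis of linear forms in $e$ by $\tau$-invariant forms $y$ with $\mathbb E[my]=0$. In these coordinates, $\tau$ is $d\mapsto-d$.

Now swap the same coordinates of $e(r)$, for any $r$. This fixes $(C,e_{1:s-1})$ and adds to the path a fixed vector times $v-ru$, which is linear in $q$. So it adds a linear function of $q$ to $y$. By (1) with $r$ in place of $\rho_0$, it multiplies $q$ by a matrix of determinant $-1$ that does not depend on $s$.

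*Step 2 (reversing polynomials).* Take $n$ units for each date $s$, and let $\mathrm{av}_s$ average over them. By relevance, some trigonometric polynomial $h(C)$ has $\mathbb E[he_1]\ne0$. At $s=1$, the constant $c_h=\mathbb E[hm]$ equals $\mathbb E[he_1]$ if $j=1$ and $(1+\rho_0)\mathbb E[he_1]$ if $j=2$, so it is nonzero. Define
$$\hat d_i=\frac{\det[\mathrm{av}_1(hq),\,q_i]}{c_h},\qquad \hat m_i=\frac{\det[q_i,\,\mathrm{av}_1(\hat dq)]}{\mathbb Ed^2}.$$
For a unit with date $s$ and each coordinate of $y$, define
$$\hat y_i=\frac{\det\big[(q_i,y_i),\ \mathrm{av}_s\{\hat m\,(q,y)\},\ \mathrm{av}_s\{\hat d\,(q,y)\}\big]}{\mathbb Em^2\,\mathbb Ed^2}.$$
By Step 1, the simultaneous swap at any $r$ reverses $\hat d$ and fixes $\hat m$ and $\hat y$. Hence, for polynomials $\psi_s$ that are odd in $d$,
$$F_n=n^{-1/2}\sum_i\psi_{s_i}\big(C_i,e_{i,1:s_i-1},\hat m_i,\hat d_i,\hat y_i\big)$$
is a reversing polynomial.

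*Step 3 (their projections).* With expectations in place of averages, the hatted coordinates equal the original ones. So they are the original coordinates multiplied by a matrix $I+O_p(n^{-1/2})$. Its block acting on $q$ is common to all dates, and $y$ does not enter $(\hat m,\hat d)$.

Expand $F_n$ in these matrices. By parity, the only first-order coefficients that can have nonzero limits are
$$\sum_s\mathbb E[m\,\partial_d\psi_s],\qquad \sum_s\mathbb E[d\,\partial_m\psi_s],\qquad \mathbb E[d\,\partial_y\psi_s]\ \text{ for each }s.\tag{2}$$
If these vanish, then $F_n=G_n+o_p(1)$, where $G_n=n^{-1/2}\sum_i\psi_{s_i}(O_i)$ has bounded fourth moment. Therefore $\|L\tanh(F_n/L)-G_n\|\to0$ as $n\to\infty$ and then $L\to\infty$.

By (F4), $n^{-1/2}\Pi\{L\tanh(F_n/L)\}\to\sum_s\psi_s$. For fixed $n$ and $L$, this kernel is an $L^2$ limit of listed kernels. So $\sum_s\psi_s\in\mathcal H_0$ whenever (2) vanishes.

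*Step 4 (duality).* Let $\tilde g\perp\mathcal H_0$. The functional $(\psi_s)\mapsto\sum_s\langle\tilde g,\psi_s\rangle$ vanishes on the common kernel of the finitely many functionals (2). It is thus a linear combination of them. By (F1)–(F3), for each transposition $\tau$ of gap $j$,
$$\tilde g-\tilde g\circ\tau=\ell_{B_\tau},\tag{3}$$
where $B_\tau$ is the matrix of a vector field $\lambda_j\,m\partial_d+\lambda_j'\,d\partial_m+d\,\lambda''_\tau\cdot\partial_y$. The constants $\lambda_j,\lambda'_j$ do not depend on the date.

Adjacent transpositions generate all permutations, and the space $\{\ell_B\}$ is closed under permutation. So (3) gives $\tilde g=\mathrm{Sym}\,\tilde g+\ell_B$ for some $B$. This proves the codimension bound.

If $Y(\mathbf 0)$ is independent of $Z$, every $\ell_B$ is a function of $Z$, while $\mathbb E[g\mid Z]=0$ by 3(a). Then $g^*=g-\mathrm{Sym}\,g$ is orthogonal to every such $\tilde g$. Hence $g^*\in\mathcal H_0$, which proves (ii).

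*Step 5 (rigidity).* Under (i), equation (3) becomes $B-\tau B\tau=B_\tau$. The function $\ell_J$ is itself orthogonal to $\mathcal H_0$. It has $\lambda_1=2$, because $d((J-\tau J\tau)e)=u+u\circ\tau=2m$. Subtracting a multiple of it from $\tilde g$, assume $\lambda_1=0$.

For $\tau=(t,t+1)$, $B_\tau e$ is then $e_{t+1}-e_t$ times a vector. That vector is zero before date $t$ and equals $\lambda:=\lambda'_1$ at dates $t$ and $t+1$. Comparing entries gives
$$B_{t,k}=B_{t+1,k}\quad(k\ne t,t+1),\qquad B_{k,t}=B_{k,t+1}\quad(k<t),$$
$$B_{t+1,t+1}-B_{t,t}=B_{t,t+1}-B_{t+1,t}=\lambda.$$
All entries above the diagonal therefore share one value, and all entries below it equal that value minus $\lambda$. Modulo $I$ and $\mathbf 1\mathbf 1'$, whose scores are symmetric,
$$(Be)_t=\lambda\Big(te_t-\sum_{k<t}e_k\Big).$$

Now take $\tau=(1,3)$ and apply the form $e_3-e_1$ to $(B-\tau B\tau)e=B_\tau e$. This gives
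$$\lambda(e_1-2e_2+e_3)=\lambda_2\big\{e_2+\rho_0(e_1+e_3)/2\big\}.$$
Since $\rho_0\ne-1$, it follows that $\lambda=0$. Thus $\mathcal H_0^\perp$ is spanned by symmetric functions and $\ell_J$, so $\mathcal H_0=\mathcal H$. $\square$

**Remark (rigid designs).** Let the innovations be i.i.d., non-Gaussian and independent of $(a_i,Z_{i,0})$. The $k$th cumulant of $x'e$ is $c_k\sum_tx_t^k+c_k'(\mathbf 1'x)^k$. By Marcinkiewicz's theorem, a polynomial cumulant generating function has degree at most two, so $c_k\ne0$ for some $k\ge5$. If $\ell_B=0$, (F2) gives
$$c_k\sum_tx_t^{k-1}(B'x)_t+c_k'(\mathbf 1'x)^{k-1}\,\mathbf 1'B'x=0.$$
The coefficients of the monomials $x_s^{k-2}x_t^2$ force the second term to vanish. The first then forces $B=0$.

### Proof of Theorem 3

*Step 1 (size).* Run Algorithm 1 on the rational span of a countable basis of the polynomial exact kernels, with $\Gamma_N'=3(1+\bar\rho)^T\Gamma_N$. Multiply the result by $\mathbf 1\{\max|Z_{i,t}|\le\Gamma_N\}$.

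An orbit that meets this smaller box lies in the larger one, where Proposition 4 applies. An orbit that does not meet it has no rejections. In both cases, the slack on the orbit lies between zero and the fraction of the orbit outside the smaller box. This proves the size bound. For efficiency it suffices to show $\mathcal H_0=\mathcal H$.

*Step 2 (determinants).* Let $\mathcal V$ be the polynomials $\psi(C,e)$ with $\mathrm{Sym}\,\psi=0$. Let $\mathcal M$ consist of the finite sums $M(O,r)=\sum_lr^l\psi_l(C,e(r))$ with $\psi_l\in\mathcal V$. These are polynomials in $r$.

Given $M_0,\dots,M_k\in\mathcal M$ of degree at most $k$, evaluate each on a different unit. Let $f$ be the determinant of their coefficient vectors. Fix $r$. Averaging a row over permutations of its unit's $e(r)$ makes it orthogonal to $(1,r,\dots,r^k)$. By multilinearity, $f$ is an exact kernel.

*Step 3 (a simple root).* Write $\bar M(r)=\mathbb EM(O,r)$ and $\delta=r-\rho_0$. The $\bar M$ form an ideal of $\mathbb R[r]$ whose elements vanish at $\delta=0$. I claim that it contains $\delta$.

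Let $\sigma^2=\mathbb Ee_1^2$, $c=\mathbb E[e_1e_2]/\sigma^2$ and $M_2=e_2(r)^2-e_1(r)^2$. Then $\bar M_2=\sigma^2\delta(\delta-2c)$. If the claim fails, this polynomial generates the ideal.

Suppose $c\ne0$. Every $\bar M$ vanishes at $\delta=2c$, so the second-moment matrix of $e_{1:3}(\rho_0+2c)$ is permutation invariant. Its diagonal entries are $\sigma^2$, and the others are $\mathbb E[e_1(e_2-2ce_1)]=-c\sigma^2$. Since $I-\delta J$ is triangular with unit diagonal, the determinant is unchanged:
$$(1+c)^2(1-2c)=(1-c)^2(1+2c).$$
This gives $c=0$, a contradiction.

Suppose $c=0$. Every $\bar M$ has a double root at $\rho_0$. For $M=\psi(C,e(r))$, (F2) gives $\bar M'(\rho_0)=-\langle\psi,\ell_J\rangle$. So $\ell_J$ is symmetric, by (F3). Then $\mathbb E[\ell_Jee']=\sigma^2(J+J')$ is permutation invariant, and $\rho_0=J_{31}=J_{21}=1$.

The identity $\ell_J=\ell_J\circ\tau$ for $\tau=(t,t+1)$ now reads $e_t\partial_{t+1}p=e_{t+1}\partial_tp$. Thus $p$ is invariant under rotations in adjacent coordinate planes, which generate all rotations. The design is a spherical random walk, contrary to assumption.

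*Step 4 (spanning).* Choose $M_1\in\mathcal M$ with $\bar M_1=\delta$. Let $\psi\in\mathcal V$ be orthogonal to $\ell_J$. Such $\psi$ are dense in $\mathcal H$, by (F3).

For $M=\psi(C,e(r))$, the polynomial $\bar M$ has a double root at $\rho_0$. Hence $M_0=M-(\bar M/\delta)M_1$ satisfies $\bar M_0\equiv0$ and $M_0(\cdot,\rho_0)=\psi$. For large $k$, apply Step 2 to
$$M_0,\ M_1,\ M_2,\ rM_2,\ \dots,\ r^{k-2}M_2.$$
The first row has mean zero, so only the first unit contributes to $\Pi f$. The other expected rows have degrees $1,\dots,k$ and vanish at $\rho_0$. They form a basis of the polynomials of degree at most $k$ with that root. As a function of its first row, the determinant is thus a nonzero multiple of evaluation at $\rho_0$. So $\Pi f$ is a nonzero multiple of $\psi$. $\square$

### Proof of Theorem 4

Complete each law of $O$ below with the conditional law of $X$ given $O$ at $\theta=0$, and integrate $X$ out of $\phi_N$.

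*Step 1 (null laws).* Split $J=J_++J_-$, where $J_+=(\mathbf 1\mathbf 1'-I)/2$ commutes with permutations and $J_-$ is skew-symmetric. Note that $\mathbf 1'J_-e=-\zeta$.

Choose $\omega=\omega_1(C)\omega_2(|e|^2)$ such that $\langle\psi,\omega\zeta\rangle\ne0$, with $\omega_1$ bounded and $\omega_2$ smooth and compactly supported. Put
$$\chi_x=\omega\,\mathbf 1'\exp(-xJ_-)e.$$
This function is bounded and centered. Moreover, $\chi_0$ is symmetric and $\partial_x\chi_x|_{x=0}=\omega\zeta$.

For small $\delta$ and $\mu$, draw $(C,y)$ from $(1+\mu\chi_0)P$ and set $e(1+\delta)=(I-\delta J_+)y$. This defines a null law $Q_{\delta,\mu}$ with the stated tails. Its increments are
$$e=G_\delta\exp(\delta J_-)y,\qquad G_\delta=(I-\delta J)^{-1}(I-\delta J_+)\exp(-\delta J_-).$$
The derivative of $G_\delta$ at zero is $J-J_+-J_-=0$. Hence $G_\delta-I=O(\delta^2)$ and $G_\delta-G_{-\delta}=O(\delta^3)$.

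Let $R(G,x)$ be the image of $(1+\mu\chi_x)P$ under $e\mapsto Ge$, and let $\pi(G,x)$ be the rejection probability under it. By sphericity, $Q_{\delta,\mu}=R(G_\delta,\delta)$.

*Step 2 (scales).* Let $\Delta_N$ be the supremum of the slack over $|\delta|\le N^{-1/4}$ and $|\mu|\le N^{-1/2}$. Suppose $N^{1/4}\Delta_N\to0$ along a subsequence. Choose $\epsilon=\epsilon_N\to0$ with $\Delta_N=o(\epsilon^2N^{-1/4})$, and set $\delta=\epsilon N^{-1/4}$ and $\mu=\epsilon N^{-1/2}$.

Fact (F1) applies uniformly to $(1+\mu\chi_x)P$. Therefore
$$\pi(G_\delta,-\delta)-\pi(G_{-\delta},-\delta)=O(\sqrt N\delta^3)=o(\epsilon^2N^{-1/4}).\tag{4}$$

*Step 3 (slope).* For $|x|\le\delta$ and $R=R(G_\delta,x)$,
$$\partial_x\pi(G_\delta,x)=\mu\sqrt N\;\mathbb E_R\Big[\phi_N\,N^{-1/2}\sum_iH(O_i)\Big],\qquad H=\frac{\partial_x\chi_x}{1+\mu\chi_x}(C,G_\delta^{-1}e).$$
The Hellinger distance from $R$ to $P$ is $O(\mu+\delta^2)=o(N^{-1/2})$. So their $N$-fold products merge in total variation.

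The function $H$ is bounded, is centered under $R$, and tends uniformly to $\omega\zeta$. Hence $\mathbb E_PH=o(N^{-1/2})$, and the normalized sum equals $N^{-1/2}\sum_i(\omega\zeta)(O_i)+o_p(1)$. Its second moment under $R$ is bounded. By the central limit theorem, uniformly in $|x|\le\delta$, the expectation tends to
$$c_*=\Phi'(z)\langle\psi,\omega\zeta\rangle/\|\psi\|\ne0.$$

*Step 4 (conclusion).* Integrating over $x$ and using (4),
$$\mathbb E_{Q_{\delta,\mu}}\phi_N-\mathbb E_{Q_{-\delta,\mu}}\phi_N=2\epsilon^2N^{-1/4}(c_*+o(1)).$$
The left side is at most $\Delta_N$ in absolute value, a contradiction.

For the last claim, sphericity gives $\ell_{J_-}=0$, so $\ell_J$ is symmetric. Thus $\omega_1(C)\zeta\in\mathcal H$ for every bounded $\omega_1$, and $\mathbb E[g^*\zeta\mid C]=\mathbb E[g\zeta\mid C]$. Apply Proposition 2. $\square$

### Proof of Proposition 5

Let $A_s=\sum_{t\ge s}W_t$. Then $g=\sum_tW_tZ_t=\sum_sA_se_s$ and $g^*=\sum_s(A_s-\bar A)e_s$. Let $g^{\rm tr}=\zeta\,\mathbb E[g\zeta\mid C]/\mathbb E\zeta^2$. Direct summation gives
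$$\|g^*\|^2=\sum_t\frac{t(T-t)}T=\frac{T^2-1}6,\qquad \|g^{\rm tr}\|^2=\frac{\sum_tt^2(T-t)^2/4}{T(T^2-1)/12}=\frac{T^2+1}{10}.$$
Hence $\|g^*-g^{\rm tr}\|^2=(T^2-4)/15$.

*(i)* Let $\gamma=1/\log N$ and consider the set
$$\Big\{r\in\mathcal R:\ \gamma\Big(\sum_iM_2(O_i,r)\Big)^2\le\sum_iM_2(O_i,r)^2\Big\}.$$
Under any null law, the $M_2(O_i,\rho_0)$ have independent fair signs given their absolute values. By Markov's inequality, the set covers $\rho_0$ with probability at least $1-\gamma$. Maximize over this set the within-unit permutation p-value of $N^{-1/2}\sum_ig^*(C_i,e_i(r))$, and add $\gamma$. The union bound gives validity.

In the benchmark $\bar M_2=(r-1)^2$, so the set shrinks to $\{1\}$. The statistic is affine in $r$ with slope $O_p(1)$, because $W$ is centered and independent of $Z$. By the Berry–Esseen theorem, its permutation law tends to $N(0,\|g^*\|^2)$ uniformly over the set. The test is thus a score test with direction $g^*$.

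*(ii) Upper bound.* Validity along the null families of Proposition 2, with symmetric scores $\pm g_0$, forces $\mathrm{Sym}\,\psi=0$. Theorem 4 forces $\mathbb E[\psi\zeta\mid C]=0$. So $\langle\psi,g\rangle=\langle\psi,g^*-g^{\rm tr}\rangle$, and the Cauchy–Schwarz inequality gives the bound.

*Attainment.* Write $\dot\psi=\nabla\psi\cdot Je$ and $\delta=r-1$. If $\psi,\dot\psi\in\mathcal V$, then
$$\psi(C,e(r))+\delta\,\dot\psi(C,e(r))$$
belongs to $\mathcal M$ and has no term linear in $\delta$. This applies to each of
$$\psi_0=\sum_tw_t(C)e_t,\qquad\psi_1=e_1e_2-2e_1e_3+e_2e_3,\qquad\psi_2=e_1^2-2e_2^2+e_3^2,$$
where the $w_t$ are trigonometric polynomials with $\sum_tw_t=\sum_ttw_t=0$. Indeed, the coefficients of $\dot\psi_0$ sum to $\sum_t(t-1)w_t=0$, and
$$\dot\psi_1=e_2^2-e_1^2+e_1(e_3-e_2),\qquad\dot\psi_2=2e_3(e_1+e_2)-4e_1e_2.$$

On three units, take the determinant of the coefficients of $1,\delta^2,\delta^3$. It is an exact kernel, by the argument in Step 2 of the proof of Theorem 3. Since
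$$\mathbb E[e_s(r)e_t(r)]=\mathbf 1\{s=t\}-\delta\,\mathbf 1\{s\ne t\}+\delta^2(\min\{s,t\}-1),$$
the expected rows are $(0,0,0)$, $(0,1,1)$ and $(0,0,2)$. The projection is therefore $2\psi_0$.

Functions of the form $\psi_0$ approximate $g^*-g^{\rm tr}$, which thus lies in $\mathcal H_0$. Hence $\|g^0\|\ge\|g^*-g^{\rm tr}\|$, and Proposition 4 completes the proof. $\square$
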